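# A Percolation Threshold for Reinforcement Learning in Decomposable Models with Lost Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discounted reinforcement learning, without restarts, in a network of $N$ subsystems, each with its own finite parameter set. If all states and coupling variables are observed, the number of mistakes is known to scale with the sum of the sizes of these sets instead of their product. We determine when a polynomial bound survives if each variable is lost independently with a known probability $\kappa$, while the local rewards remain observed. The answer depends on the expected lifetime $\tau$ of bond percolation on the space-time graph of the network. For bounded degree and fixed $\kappa<1$, we give a randomized algorithm whose mistake bound is polynomial in $N$, linear in $\tau$, and independent of the sizes of the state and action spaces. Conversely, on every bounded-degree graph with self-loops and a vertex reachable from all others, any such bound must grow as a power of $\tau/N$. For subsystems connected in tandem the critical loss rate is exactly $1/2$. At or below it the mistake count is polynomial. Above it there are systems, with two actions and $O(N)$ values per variable, on which every algorithm makes $e^{\Omega(\sqrt N)}$ mistakes at an effective horizon of $6N$.

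**Keywords:** Reinforcement Learning, Decomposable models, Partial observation, Percolation

## 1. Introduction

A standard measure of an on-line Reinforcement Learning (RL) algorithm is the number of steps at which its policy is not nearly optimal (Kakade, 2003). For a large system this number can be small only if the algorithm uses prior knowledge of the structure. Factored models (Kearns and Koller, 1999) are one form of such knowledge.

Dyagilev, Mannor and Shimkin (henceforth DMS) considered a related form. In their *decomposable models*, subsystem $i$ has a parameter from a finite set $\Theta^i$, and the subsystems interact through coupling variables. Their D-PEL algorithm has a mistake bound that is nearly linear in $K=\sum_i|\Theta^i|$, although the number of models is $|\Theta|=\prod_i|\Theta^i|$. The bound does not involve the number of states or actions. It requires that every state and every coupling variable be observed at every step.

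**Example 1** Consider $N$ stations in tandem. At each step a station updates its own state and passes something to the next station. Both values are reported to a controller over a channel that drops each report with probability $\kappa$. For any fixed $\kappa>0$ and large $N$, the controller almost never sees the whole state. It does see all the inputs and outputs of any given station in a constant fraction of the steps.

The last observation suggests that losses should cost only a constant factor for every $\kappa<1$. We show that this is false. A controller that knows the parameters also uses them to infer the values it has missed. If the network can keep information hidden for a long time, a parameter that acted once in the distant past may still determine the best action, and no local test will recover it.

Let $\tau$ be the expected length of time spanned by connected sets of lost variables that start at a given step (Definition 2). We prove three results.

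1. On a network of bounded degree with fixed $\kappa<1$, a randomized elimination algorithm has a mistake bound that is linear in $\tau$ and polynomial in $N$, $K$, the horizon, and the inverse accuracy and confidence parameters (Theorem 4).
2. On every bounded-degree network with self-loops and a vertex reachable from all others, some system forces a number of mistakes that grows as a power of $\tau/N$ (Theorem 12). This system has large state and action spaces. For these networks, a polynomial bound that is free of cardinalities therefore exists exactly when $\tau$ is polynomial in $N$.
3. For the tandem line such a bound exists exactly when $\kappa\le1/2$. Above $1/2$, a system with two actions and small local state spaces forces $e^{\Omega(\sqrt N)}$ mistakes, which is a fixed power of its $|\Theta|$ (Theorem 14).

The closest earlier guarantee that we know for this setting is that of Lattimore et al. (2013). It covers any finite class of history-dependent environments and is nearly linear in $|\Theta|$, hence exponential in $N$. Even-Dar et al. (2005) treat partially observed MDPs (POMDPs) without restarts, at a cost exponential in a horizon time. The polynomial guarantees for revealing POMDPs (Jin et al., 2020; Liu et al., 2022, 2023) are episodic. They depend on the number of joint states and on the conditioning of the joint sensor, both of which can be exponential here. Critical loss rates are known for Kalman filtering (Sinopoli et al., 2004), and Rebeschini and van Handel (2015) exhibit a phase transition in the stability of high-dimensional filters. These last two works assume a known model.

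Several ingredients are borrowed. The elimination test and its analysis by Bhattacharyya coefficients follow DMS. Exploration bonuses are standard (Strehl and Littman, 2008), and the control of filtering errors by relative entropy and forgetting goes back to Boyen and Koller (1998). The lower bounds use repeatedly refreshed secret sharing, as in private circuits (Ishai et al., 2003). Planar percolation was applied to secure computation by Desmedt et al. (2012).

Section 2 describes the model and the performance criterion. Section 3 presents the algorithm, and Section 4 proves its mistake bound. Section 5 contains the lower bound for general networks, and Section 6 treats the tandem line. Section 7 discusses limitations.

## 2. Preliminaries

### 2.1 Model Formulation

A *network* is a directed graph $G$ on $N$ subsystems. Its edges are called links. Each subsystem has at most $d$ incoming and outgoing links in total, with a self-loop counted twice. At time $t$ each link carries a value from a finite alphabet. We write $z_t$ for the vector of these values, and $z_0$ is known.

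At step $t$ the agent chooses an action $a_t$ from a finite set. Each subsystem $i$ then independently draws an output
$$y^i_t\sim p_i(\cdot\mid z_t,a_t,\theta^i),$$
where $p_i$ depends on $z_t$ only through the links entering $i$. The output consists of the entries of $z_{t+1}$ on the links leaving $i$, together with a reward $r^i_t\ge0$ from a finite set. The largest possible local rewards sum to at most one, and $r_t=\sum_i r^i_t$.

The kernels are known, but the true parameter $\theta_0\in\Theta=\prod_i\Theta^i$ is not. We write $p_i^0$ for the true kernel and $K=\sum_i|\Theta^i|$. A network with its alphabets, kernels and parameter sets is a *system*.

A self-loop carries the state of a subsystem, and the other links carry coupling variables. One two-stage transition in the model of DMS corresponds to two steps of a system. The *tandem line* has the links $i\to i$ for $i\le N$ and $i\to i+1$ for $i<N$.

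The agent observes all local rewards. Before choosing $a_t$, it receives a reading of $z_t$ in which each entry is independently *lost* with a known probability $\kappa<1$. A lost entry is replaced by a blank, and every other entry is *read* exactly. The set of all lost entries, over all times, is the *loss pattern*.

### 2.2 Performance Metrics

Fix a discount factor $\gamma\in(0,1)$ and let $H=1/(1-\gamma)$. Algorithms may randomize. The history $h_t$ contains the readings up to time $t$ and all earlier actions, rewards and random choices of the agent.

Let $V^{\mathcal A}(h_t)$ be the expected discounted return of algorithm $\mathcal A$ from time $t$, given $h_t$, in the true system. Let $V^*(h_t)$ be the supremum of this return over all ways of continuing from $h_t$. The benchmark thus knows $\theta_0$ but has the same readings as the learner. The policy-mistake count is
$$PMC(\epsilon)=\sum_{t\ge0}\mathbb I\{V^{\mathcal A}(h_t)<V^*(h_t)-\epsilon\}.$$

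**Definition 1** *A family of networks is **polynomially learnable** at loss rate $\kappa$ if there is a polynomial $P$ with the following property. For every system on one of these networks and all $\gamma,\epsilon,\delta$, some algorithm satisfies $PMC(\epsilon)\le P(N,K,H,1/\epsilon,1/\delta)$ with probability at least $1-\delta$, for every $\theta_0$.*

As in DMS, the bound may not depend on the alphabets or on the number of actions.

### 2.3 The Space-Time Graph

The space-time graph has a vertex $(i,t)$ for each subsystem and step. The vertices with a given $t$ form *layer* $t$. Each link $i\to j$ gives an edge between $(i,t)$ and $(j,t+1)$, which carries the corresponding entry of $z_{t+1}$.

A *lost path* is a path of lost edges, traversed in either direction. A *cluster* is a connected component of the graph of lost edges, and may be a single vertex.

**Definition 2** *Let $q_\ell$ be the probability that a lost path joins layer $0$ to layer $\ell$. The **lifetime** is $\tau=\tau(G,\kappa)=\sum_{\ell\ge1}q_\ell$.*

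**Lemma 3** *For every $\ell\ge1$, we have $\tau\le\ell/(1-q_\ell)<\infty$.*

**Proof** A lost path from layer $0$ to layer $j\ell$ crosses $j$ slabs with disjoint edge sets, so $q_{j\ell}\le q_\ell^{\,j}$. The sequence $q$ is non-increasing and $q_1<1$. Hence $\tau\le\ell\sum_{j\ge0}q_\ell^{\,j}$. ■

## 3. The Masked Parameter Elimination Algorithm

A *record* consists of a probability vector $w^i$ on $\Theta^i$ and a list $J^i\subseteq\Theta^i$, for every $i$. The record in use at step $t$ defines reference kernels and a bonus:
$$\hat p_{i,t}=\sum_{\theta\in\Theta^i}w^i(\theta)\,p_i(\cdot\mid\cdot,\cdot,\theta),$$
$$\beta_t(z,a)=\min\Big\{1,\ \sum_i\max_{\theta\in J^i}d_{TV}\big(p_i(\cdot\mid z,a,\theta),\,\hat p_{i,t}(\cdot\mid z,a)\big)\Big\}.$$
Here $d_{TV}$ is total variation distance, and an empty maximum is zero.

The *reference belief* $\hat b_t$ is the conditional law of $z_t$ given the history, computed as if the kernels at each past step $s$ had been $\hat p_{i,s}$. Let $\pi_t$ be an optimal stationary map from beliefs to actions in the POMDP with kernels $\hat p_{i,t}$, loss rate $\kappa$ and reward $r+H\beta_t$. We fix one such map for each value of the record.

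Testing a subsystem whenever its inputs and outputs happen to be read is not enough, since the policy might use some action only when an input is lost. The algorithm therefore occasionally hides from the policy some inputs that it has read.

**Algorithm 1** Masked Parameter Elimination (M-PEL)

> **Input:** the system, $\kappa,\gamma,\epsilon,\delta$. Set $\varphi=\epsilon/(8H^4)$.
>
> **Initialize:** Create two records, each with uniform $w^i$ and $J^i=\Theta^i$. Declare one of them active.
>
> **For** $t=0,1,\dots$ **do**
>
> 1. **Plan:** Form $\hat p_{i,t}$, $\beta_t$ and $\pi_t$ from the active record.
> 2. **Act:** With probability $1-\varphi$, play $\pi_t(\hat b_t)$ and skip items 3–5. Otherwise the step is a *probe*.
> 3. **Mask:** Draw a subsystem $i$ uniformly. If one of its inputs was lost, play $\pi_t(\hat b_t)$ and go to item 5. Otherwise blank each of its inputs independently with probability $\kappa$, compute the reference belief from the altered reading, and play the action that $\pi_t$ assigns to it. The altered reading has no other use.
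> 4. **Test:** If all outputs of $i$ are read, update the active record. Multiply each $w^i(\theta)$ by $p_i(y^i_t\mid z_t,a_t,\theta)$, normalize, and remove from $J^i$ every $\theta$ with $w^i(\theta)<\delta/(2K)$.
> 5. **Swap:** Make the other record active.

When item 4 performs an update, we say that $i$ is *tested* at step $t$. Almost surely $w^i(\theta_0^i)$ stays positive. Every output possible under $p^0_i$ is then possible under $\hat p_{i,t}$, so all the beliefs are well defined. On impossible histories, policies are defined arbitrarily.

**Theorem 4** *Let $0<\epsilon<H$ and $0<\delta<1$. For every system and every $\theta_0$, there is an event $\mathcal E$ of probability at least $1-\delta$ such that M-PEL satisfies $\mathbb E[PMC(\epsilon)\,\mathbb I\{\mathcal E\}]\le M$, where*
$$M=\frac{1152\,NH^8}{\epsilon^3(1-\kappa)^d}\left(\tau\log|\Theta|+18\,NKH^2\log\frac{6K}{\delta}\right).$$
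*In particular, $PMC(\epsilon)\le M/\delta$ with probability at least $1-2\delta$.*

**Remark 5** The theorem counts mistakes and assumes exact POMDP planning. It makes no claim about running time. We have not optimized the exponents, and at $\kappa=0$ the bound of DMS is better.

## 4. Proof of the Upper Bound

We first show that the tests are a representative sample of the inputs that each subsystem receives (Section 4.1). This bounds the total local error (Section 4.2). A local error affects the belief only while a cluster connects it to the present, which gives the factor $\tau$ (Section 4.3). Finally, each mistake requires either an inaccurate belief or a large expected bonus (Section 4.4).

### 4.1 A Sampling Lemma

Let $\mathcal G_t$ be generated by everything that has occurred up to and including the drawing of $z_t$, excluding the losses in $z_t$. Set $\rho=\varphi(1-\kappa)^d/N$.

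The record active at step $t$ was last updated by a test at step $t-2$ or earlier, because the records alternate. That test used readings up to time $t-1$ only. The active record is therefore $\mathcal G_t$-measurable. This is the reason for keeping two records.

**Lemma 6** *Suppose that $f(a)\ge0$ is $\mathcal G_t$-measurable for each action $a$. Then for each $i$,*
$$\mathbb E f(a_t)\le\frac2\rho\,\mathbb E\big[f(a_t)\,\mathbb I\{i\text{ is tested at step }t\}\big].$$

**Proof** Condition on $\mathcal G_t$. The action $\pi_t(\hat b_t)$ is then a function of the losses in $z_t$. Let $\nu$ be its law.

Suppose that the step is a probe of $i$ and that all inputs of $i$ are read. After masking, the entries of $z_t$ are again blank independently with probability $\kappa$. So $a_t$ has conditional law $\nu$. The outputs of $i$ are read independently of this, which gives
$$\mathbb P\{a_t=a,\ i\text{ is tested}\mid\mathcal G_t\}\ge\rho\,\nu(a).$$
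The steps without masking contribute at most $\nu(a)$ to $\mathbb P\{a_t=a\mid\mathcal G_t\}$, and those with masking contribute at most $\varphi\nu(a)$. The total is at most $2\nu(a)$. ■

### 4.2 The Total Local Error

Let $D_{i,t}$ be the relative entropy $KL(p^0_i\,\|\,\hat p_{i,t})$ at the input $(z_t,a_t)$, and let $D_t=\sum_iD_{i,t}$. Let $\mathcal E$ be the event that no component of $\theta_0$ is ever removed from either record.

**Lemma 7** *We have $\mathbb P\{\mathcal E\}\ge1-\delta$, and*
$$\sum_t\mathbb E D_t\le\frac{4\log|\Theta|}{\rho},\qquad \sum_t\mathbb E\,\beta_t(z_t,a_t)^2\le\frac{36NK}{\rho}\log\frac{6K}\delta .$$

**Proof** Fix a record and a subsystem $i$, and number the corresponding tests $n=1,2,\dots$. Losses are independent of values, so the output in each test has conditional law $p^0_i$. Let $\Lambda_n(\theta)$ be the likelihood ratio of $\theta$ to $\theta^i_0$ over the first $n$ tests.

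The process $1/w^i(\theta^i_0)=\sum_\theta\Lambda_n(\theta)$ is a nonnegative supermartingale starting at $|\Theta^i|$. By the maximal inequality, it exceeds $2K/\delta$ with probability at most $\delta|\Theta^i|/(2K)$. A union bound over subsystems and records gives the first claim.

Each test raises $\log w^i(\theta^i_0)$ by $D_{i,t}$ in conditional expectation. The expected sum of $D_{i,t}$ over these tests is thus at most $\log|\Theta^i|$. Summing over subsystems and records and applying Lemma 6 gives the second claim.

For $\theta\in\Theta^i$ and a given input, let
$$e(\theta)=1-\sum_y\sqrt{p_i(y\mid z,a,\theta)\,p^0_i(y\mid z,a)},$$
and let $e_n(\theta)$ be its value in test $n$. Since $(1-x)\exp(x)\le1$, the process
$$S_n=\sqrt{\Lambda_n(\theta)}\,\exp\Big(\sum_{k\le n}e_k(\theta)\Big)$$
is a supermartingale with $S_0=1$. The maximal inequality gives $\mathbb E\log\sup_nS_n\le1$.

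Put $L=\log(2K/\delta)$. If $\theta$ is still listed after test $n$, then $\log\Lambda_n(\theta)\ge-L$, so $\sum_{k\le n}e_k(\theta)\le L/2+\log S_n$. The test that removes $\theta$ adds at most one. The expected sum of $e(\theta)$ over the tests at which $\theta$ is listed is therefore at most $L/2+2$.

The squared total variation distance between the kernels of $\theta$ and $\theta_0^i$ is at most $2e(\theta)$. The triangle, Cauchy–Schwarz and Pinsker inequalities give
$$\beta_t(z_t,a_t)^2\le N\sum_i\Big(4\sum_{\theta\in J^i}e(\theta)+D_{i,t}\Big).$$
Apply Lemma 6 to the term of each subsystem. Since $\log|\Theta|\le K$, the expected sum over $t$ is at most
$$\frac{2N}{\rho}\big(8K(L/2+2)+2K\big)\le\frac{36NK}{\rho}(L+1).$$
Finally, $L+1\le\log(6K/\delta)$. ■

### 4.3 The Error of the Belief

Let $b_t$ be the true conditional law of $z_t$ given $h_t$, and let $\Delta_t=d_{TV}(b_t,\hat b_t)$.

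**Proposition 8** $\ \sum_t\mathbb E\Delta_t^2\le2\tau\log|\Theta|/\rho$.

**Proof** Fix $t$ and condition on the losses up to time $t$. Consider the clusters of the space-time graph restricted to layers $0,\dots,t$. Let $\sigma$ be the lowest layer reached by a cluster that meets layer $t$.

Let $P$ be the conditional law of the whole trajectory up to time $t$, including the lost values and the random choices of the agent. Let $\tilde P$ be the law obtained with the same algorithm when the outputs at steps $s=\sigma,\dots,t-1$ are drawn from $\hat p_{i,s}$ instead of $p_i^0$.

We claim that under $\tilde P$ the law of $z_t$ given $h_t$ is $\hat b_t$, for $P$-almost every $h_t$. Given $h_t$, the actions and reference kernels are fixed. The weight of an assignment to the lost edges is a product of one kernel factor for each vertex below layer $t$. Each factor involves only the edges at its vertex, so the weight factors over clusters.

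The lost entries of $z_t$ belong to clusters that meet layer $t$. All factors in these clusters are reference kernels. Every other cluster contributes a positive constant, whichever of the two kernels is used at its vertices, and this constant cancels on normalization. This proves the claim.

By the chain rule for relative entropy,
$$\mathbb E_P\,KL(b_t\,\|\,\hat b_t)\le KL(P\,\|\,\tilde P)=\sum_{s=\sigma}^{t-1}\mathbb E_PD_s .$$
The event $\{\sigma\le s\}$ says that a lost path crosses the slab between layers $s$ and $t$. It has probability $q_{t-s}$. It depends only on the losses in $z_{s+1},\dots,z_t$, so it is independent of $D_s$. Averaging over the losses gives
$$\mathbb E\,KL(b_t\,\|\,\hat b_t)\le\sum_{s<t}q_{t-s}\,\mathbb ED_s .$$
Sum over $t$, and apply Pinsker's inequality and Lemma 7. ■

### 4.4 Proof of Theorem 4

Define
$$B_t=\mathbb E\Big[\sum_{k\ge0}\gamma^k\beta_{t+k}(z_{t+k},a_{t+k})\,\Big|\,h_t\Big].$$

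**Lemma 9** *If the active lists at step $t$ contain all components of $\theta_0$, then*
$$V^*(h_t)-V^{\mathcal A}(h_t)\le3H^2(\Delta_t+B_t)+\epsilon/2.$$

**Proof** Freeze the active record. For a history-dependent policy $\pi$ and an initial law $b$, let $V(\pi,b)$ and $B(\pi,b)$ be the expected discounted sums of $r$ and $\beta_t$ under the true kernels. Define $\hat V$ and $\hat B$ in the same way under the kernels $\hat p_{i,t}$. Replacing $b_t$ by $\hat b_t$ changes each of these four quantities by at most $H\Delta_t$.

The true and reference one-step laws are within $\beta_t(z,a)$ in total variation. Couple the two processes until they first differ. A first difference at step $k$ costs at most $\gamma^kH$. Its probability is at most the expected bonus at step $k$ in either process. Hence
$$|V-\hat V|\le H\min\{B,\hat B\},\qquad \hat B\le(1+H)B .$$

Let $\pi$ be the policy that runs $\pi_t$ from the belief $\hat b_t$ and never probes. It maximizes $\hat V+H\hat B$ from $\hat b_t$. For every policy $\pi'$,
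$$\begin{aligned}V(\pi',b_t)&\le\hat V(\pi',\hat b_t)+H\hat B(\pi',\hat b_t)+H\Delta_t\\&\le\hat V(\pi,\hat b_t)+H\hat B(\pi,\hat b_t)+H\Delta_t\\&\le V(\pi,b_t)+(2H+H^2)\big(\Delta_t+B(\pi,b_t)\big).\end{aligned}$$

Until its next probe, M-PEL follows $\pi$ and keeps the same bonus. That probe falls on any given step with probability at most $\varphi$. Therefore
$$V(\pi,b_t)\le V^{\mathcal A}(h_t)+\varphi H^2,\qquad B(\pi,b_t)\le B_t+\varphi H^2 .$$
The terms in $\varphi$ contribute at most $4\varphi H^4=\epsilon/2$. ■

On $\mathcal E$, a mistake at step $t$ implies $\Delta_t+B_t>\epsilon/(6H^2)$, and so $\Delta_t^2+B_t^2>\epsilon^2/(72H^4)$. Jensen's inequality gives
$$\sum_t\mathbb EB_t^2\le H^2\sum_t\mathbb E\,\beta_t(z_t,a_t)^2.$$
Lemma 7 and Proposition 8 now yield
$$\mathbb E[PMC(\epsilon)\,\mathbb I\{\mathcal E\}]\le\frac{72H^4}{\epsilon^2\rho}\Big(2\tau\log|\Theta|+36NKH^2\log\frac{6K}{\delta}\Big)=M.$$
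The last assertion of the theorem follows from Markov's inequality. ■

## 5. A Lower Bound for General Networks

Both lower bounds use the same plan. The parameters act once, and their effect is stored on lost edges. The agent is then asked repeatedly to guess them, and a wrong guess reveals nothing about the hidden parameters except that it was wrong.

### 5.1 Guessing Systems: Definition

In a *guessing system* the parameter is a vector $\theta\in\{0,1\}^I$. There are disjoint trials, and trial $j$ starts at a fixed time $t_j$ and lasts at most $3N$ steps. The actions in the first part of the trial specify a guess $g_j\in\{0,1\}^I$. Every guess is available, whatever happened before $t_j$. At a fixed later step of the trial a reward in $\{0,1\}$ is paid, and it equals one if $g_j=\theta$. There are no other rewards.

Let $h_j^+$ be the history up to and including the last action of guess $j$.

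**Definition 10** *A guessing system is **$(n,T)$-hard** if there are events $F_j$, determined by $\theta$ and $h_j^+$, and a set of **good** loss patterns of probability at least $9/10$, each with a set $D\subseteq I$ of size at least $n$, such that the following hold for all $j\le T$.*

*(H1) On $F_j$, the reward of trial $j$ is a fair coin given $h_j^+$.*

*(H2) On a good pattern, $F_j$ holds whenever $g_j$ differs from $\theta$ on $D$.*

*(H3) Fix a good pattern and parameters $\theta,\theta'$ that agree outside $D$. Fix an action sequence in which each of $g_1,\dots,g_{j-1}$ differs on $D$ from both parameters. Then the readings and rewards in $h_j^+$ have the same law under $\theta$ and $\theta'$.*

**Lemma 11** *Consider an $(n,T)$-hard system with $T\le2^n/20$ and $H\ge6N$. For every algorithm there is a parameter under which $PMC(1/10)\ge T$ with probability at least $2/3$.*

**Proof** Draw $\theta$ uniformly, and condition on a good pattern and on $\theta$ outside $D$. The probability of a history is the probability of its readings and rewards under its actions, times a factor that does not depend on $\theta$.

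Suppose that no earlier guess was correct on $D$. By (H3), given $h_j^+$, the restriction of $\theta$ to $D$ is uniform over the values not guessed earlier. So some guess among the first $T$ is correct on $D$ with probability at most $T/(2^n-T)\le1/19$. By (H2) and averaging, there is a fixed $\theta$ for which
$$\mathbb P\Big\{\bigcup_{j\le T}F_j^c\Big\}\le\frac1{10}+\frac1{19}<\frac16 .$$

Stopping at the first $j\le T$ with $\mathbb P\{F_j^c\mid h_{t_j}\}>1/2$ shows that such a $j$ exists with probability less than $1/3$. If there is none, then by (H1) each of the $T$ trials has expected reward at most $3/4$, given the history at its start. An agent that knows $\theta$ collects every remaining reward. Hence, for all $j\le T$,
$$V^*(h_{t_j})-V^{\mathcal A}(h_{t_j})\ge\gamma^{3N}/4\ge1/8. \qquad ■$$

### 5.2 Random Flows

From here on, arithmetic on bits is modulo two. Take a finite set of space-time vertices and a set of edges at them, such that each vertex has an outgoing edge. Outgoing edges may leave the vertex set. Assign a *source* bit to each vertex.

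In a *random flow*, each vertex draws its outgoing bits uniformly, subject to the condition that the bits on all its edges sum to its source. This is a local rule, so a subsystem can carry it out.

Every solution of these equations has the same probability, and the number of solutions does not depend on the sources. Adding a fixed assignment $\xi$ to a random flow therefore gives a random flow again. The source at each vertex changes by the sum of $\xi$ at that vertex. If $\xi$ vanishes on the edges that are read, the readings do not change.

### 5.3 The Lower Bound

Call a network *rooted* if every subsystem has a self-loop and some subsystem, the root, can be reached from all others along links.

**Theorem 12** *Let $G$ be rooted, let $0<\kappa<1$, and put*
$$c=\min\Big\{1,\ \frac1{d\log_2\frac1{1-\kappa}}\Big\},\qquad T=\Big\lfloor\frac1{40}\Big(\frac{\tau}{1600N}\Big)^{c}\Big\rfloor .$$
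*There is a system on $G$ with $|\Theta^i|=2$ for all $i$, with $2^N$ actions, and with link alphabets that depend on $\tau$, for which the following holds. If $H\ge6N$, then for every algorithm there is a parameter under which $PMC(1/10)\ge T$ with probability at least $2/3$.*

**Proof** We may assume $T\ge1$. Put $\lambda=\tau/(1600N)$, $\ell=\lfloor\tau/40\rfloor$ and $n=\lfloor c\log_2\lambda\rfloor$. Then
$$T\le2^n/20,\qquad 3NT\le\ell,\qquad(1-\kappa)^{-dn}\le\lambda\le\ell/(20N).$$

**Step 1: A wide cluster.** For a vertex $v$ in layer $0$, let $C_v(s)$ be the set of vertices in layer $s$ that are joined to $v$ by lost paths within layers $0,\dots,s$. Call it *narrow* if $0<|C_v(s)|<n$.

Given that $C_v(s)$ is narrow, all edges from it to layer $s+1$ are read with probability at least $(1-\kappa)^{dn}$. In that case all later sets $C_v(s')$ are empty. The expected number of narrow pairs $(v,s)$ is thus at most $N(1-\kappa)^{-dn}\le\ell/20$. We can therefore fix $s_0\in\{1,\dots,\ell\}$ such that, with probability at least $19/20$, no $C_v(s_0)$ is narrow.

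Lemma 3 gives $q_{2\ell}\ge1-2\ell/\tau\ge19/20$. So with probability at least $9/10$, some $v$ is joined to layer $2\ell$ by a lost path and has $|C_v(s_0)|\ge n$. These are the good patterns. For each of them choose such a $v$, and let $D$ be the set of subsystems in $C_v(s_0)$.

**Step 2: The system.** Put $t_j=\ell+3Nj$, so that $t_j\le2\ell$ for $j\le T$. The self-loops carry a finite clock. For each subsystem $i$, bit $b$ and trial $j\le T$, the links carry an independent random flow on layers $0,\dots,t_j-1$. Its sources are zero except for a bit $\xi(i,b,j)$ at the vertex $(i,s_0)$. This bit is zero if $b=\theta^i$, and is a fresh fair coin otherwise.

The action at time $t_j$ is the guess $g_j\in\{0,1\}^N$. Each vertex of layer $t_j$ forms one *partial sum*, by adding its incoming bits of the flows $(i,g_j^i,j)$ over all $i$. It then discards all flows of trial $j$. Over the next $N$ steps the partial sums are added along a directed spanning tree into the root. The total is $\sum_i\xi(i,g^i_j,j)$, and the root pays one if it is zero. This is a guessing system.

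**Step 3: Hardness.** Let $F_j$ be the event that some $i$ has $g^i_j\ne\theta^i$ and that a lost path joins $(i,s_0)$ to layer $t_j$. Stop the path when it first reaches that layer. Flipping the coin $\xi(i,g_j^i,j)$, and flipping its flow along the path, preserves probabilities and the history. It changes the reward of trial $j$. This proves (H1), and (H2) holds by the choice of $D$.

For (H3), note that for fixed actions the flows of different trials are independent. Consider a trial $k<j$. The bit $\sum_{i\in D}\xi(i,g_k^i,k)$ is a fair coin under both $\theta$ and $\theta'$. Couple the two sets of sources so that they give the same value to this bit and agree outside $D$.

The vertices $(i,s_0)$ with $i\in D$ are all joined to a single vertex of layer $t_k$, by lost paths that stay below that layer until they end. Flip each flow whose source has changed along its path. This turns the flows under $\theta$ into flows under $\theta'$ without changing their readings. Only the partial sum at the common endpoint could change, and by the coupling it does not.

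For a trial $k\ge j$, use any coupling of the sources that agrees outside $D$, and flip along lost paths ending in layer $t_j$. This proves (H3), and Lemma 11 completes the proof. ■

**Corollary 13** *Fix $d$ and $0<\kappa<1$. A family of rooted networks of degree at most $d$ is polynomially learnable at loss rate $\kappa$ if and only if $\tau(G,\kappa)$ is bounded by a polynomial in $N$ over the family.*

**Proof** Sufficiency is Theorem 4. For necessity, apply Definition 1 with $\delta=1/2$ to the system of Theorem 12. This gives $T\le P(N,2N,6N,10,2)$. ■

## 6. The Tandem Line

The system of Theorem 12 prepares all its trials in advance, which is why its alphabets are large. On the tandem line, planarity lets the system generate new trials indefinitely, using three bits per link and a clock.

**Theorem 14**

*(a) If $\kappa\le1/2$, the tandem line has $\tau\le4N$. The tandem lines are therefore polynomially learnable.*

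*(b) If $1/2<\kappa<1$, there is $c>0$ such that the following holds for all large $N$. There is a system on the tandem line with two actions, $O(N)$ values per link, $|\Theta^i|\le2$ and $|\Theta|=2^{\lfloor\sqrt N\rfloor}$. If $H\ge6N$, then for every algorithm there is a parameter of this system under which $PMC(1/10)\ge e^{c\sqrt N}$ with probability at least $2/3$.*

Place the vertex $(i,t)$ in column $i$ and row $t-i$. Self-loops become upward edges and the other links become rightward edges. The lost edges then form bond percolation with parameter $\kappa$ on a strip of $\mathbb Z^2$ with $N$ columns.

Besides planar duality and the Harris inequality, we use two facts (Kesten, 1980; Grimmett, 1999).

- **(P1)** At parameter $1/2$, a rectangle with $N$ columns and $N+1$ rows is crossed from bottom to top with probability $1/2$.
- **(P2)** At any parameter below $1/2$ there is $c_0>0$ such that a given vertex is joined to distance $k$ with probability at most $e^{-c_0k}$.

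**Proof of part (a)** A path from layer $0$ to layer $2N$ starts below row $0$ and ends in row $N$ or above. By (P1) and monotonicity, $q_{2N}\le1/2$. Lemma 3 gives $\tau\le4N$, and Theorem 4 applies with $d=4$. ■

### 6.1 Multiplying Two Flows

At a vertex, we mark the four incident edges by arrows. The next lemma is the discrete intersection formula for a vertical flow and a horizontal flow. Its proof is in Appendix A.

**Lemma 15** *Let $x$ and $u$ assign bits to the edges at the vertices of a rectangle, each with sum zero at every vertex. Suppose that $x$ vanishes on the edges that stick out to the left and right, and that $u$ vanishes on those that stick out at the top and bottom. Let $X$ be the sum of $x$ over the edges sticking out at the top, and $U$ the sum of $u$ over those sticking out to the left. Define, at each vertex,*
$$f(x,u)=x_\uparrow u_\leftarrow+x_\rightarrow u_\downarrow .$$
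*Then the sum of $f(x,u)$ over the rectangle equals $XU$.*

### 6.2 The System

Let $m=\lfloor\sqrt N\rfloor$. Divide the first $m^2$ columns into $m$ *strips* of $m$ columns each. The remaining columns and the negative rows are idle. The first subsystem of strip $v$ has a parameter $\theta^v\in\{0,1\}$, and all other subsystems are known.

For $j\ge1$, *window* $j$ consists of rows $3Nj+N+1,\dots,3Nj+N+m$ of the first $m^2$ columns. A *block* is the intersection of a window and a strip. The links carry three flows.

1. **Storage.** Each strip carries a random flow $x$ on its rows $0,1,2,\dots$. Its lower left corner has source $\theta^v$. For $j\ge1$, the leftmost vertex of its row $3Nj$ has as its source the action bit played at that step. All other sources are zero.

2. **Randomization.** Each block carries a random flow $u$ with zero sources. It uses the edges inside the block, together with fictitious edges entering on the left and leaving on the right. Each vertex on the left side draws a fair coin for its fictitious edge. Fictitious edges are not links and are never read.

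3. **Summation.** Each window carries a random flow $w$. It uses the edges inside the window and one exit edge at the upper right corner. The source at each vertex is $f(x,u)$, evaluated within its block, with unused edges counted as zero. The corner pays one if the exit bit is zero.

Each vertex needs only its own inputs and outputs, the action, and a clock. The schedule is eventually periodic with period $3N$, so a clock with $O(N)$ values on each self-loop suffices.

Let $g^v_j$ be the sum of the first $j$ action bits injected into strip $v$. In window $j$, the flow $x$ through this strip has total $\theta^v+g_j^v$. Let $U^v$ be the sum of the coins of its block. By Lemma 15, the exit bit is
$$\sum_{v=1}^m(\theta^v+g^v_j)\,U^v. \tag{1}$$

Trial $j$ starts at time $t_j=3Nj+1$. The bits of the guess are set at distinct times, no later than $3Nj+N$, before any vertex of window $j$ acts. The reward is paid before $t_{j+1}$. This is therefore a guessing system. The bits $U^v$ are fresh fair coins, so (H1) and (H2) hold with $F_j=\{g_j\ne\theta\}$.

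### 6.3 Proof of Theorem 14(b)

Let $Y=3N(T+1)$. Let $D$ be the set of strips whose lower left corner is joined to row $Y$ by a lost path within rows $0,\dots,Y$ of the strip. The following lemma is proved in Appendix B.

**Lemma 16** *For $1/2<\kappa<1$ there are $p,c_1>0$ such that the following holds for all large $m$, with $T=\lfloor e^{c_1m}\rfloor$. We have $T\le2^{pm}/20$. With probability at least $9/10$, $|D|\ge pm$ and each of the first $T$ windows is crossed from left to right by a lost path.*

Call these patterns good. By Lemma 11, it remains to prove (H3).

Fix a good pattern, $j\le T$, parameters $\theta,\theta'$ and actions as in (H3). Extend the action sequence arbitrarily. Consider $x$ on rows $0,\dots,Y$, and $u,w$ on windows $1,\dots,j-1$. These determine the readings and rewards in $h_j^+$. Under each parameter, $(x,u,w)$ is uniform on the solutions of its equations. We construct a bijection between the two solution sets that preserves those readings and rewards.

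**Step 1: Storage.** For each $v$ with $\theta^v\ne\theta'^v$, take a lost path in strip $v$ from the corner to row $Y$. Extend it by one upward edge, which is not part of $h_j^+$. Let $\xi$ be the indicator of these paths. The map $x\mapsto x'=x+\xi$ is a bijection between the storage flows of $\theta$ and those of $\theta'$.

**Step 2: Randomization.** Fix a window $k<j$, and a lost path $Q$ that crosses it from left to right. The restrictions of $\theta+g_k$ and $\theta'+g_k$ to $D$ are both nonzero. So there is an invertible binary matrix $A$ such that
$$\big\langle(\theta'+g_k)_D,\,AU_D\big\rangle=\big\langle(\theta+g_k)_D,\,U_D\big\rangle\quad\text{for all }U_D .$$

The path $Q$ contains a left-to-right crossing of each block. Flipping $u$ along this crossing and on the two fictitious edges at its ends flips $U^v$. Do this for those $v\in D$ at which $AU_D$ and $U_D$ differ, and call the result $u'$.

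The map $u\mapsto u'$ is a bijection, whose inverse uses $A^{-1}$. It changes no reading. By (1), the sums of $f(x,u)$ and $f(x',u')$ over the window are equal.

**Step 3: Sums over clusters.** Consider the clusters of the window, formed using only the edges inside it. Let $C_0$ be the cluster that contains $Q$. We claim that $f(x,u)$ and $f(x',u')$ have the same sum over every cluster.

Let $C\ne C_0$. At the vertices of $C$ we have $u'=u$, so the difference there is $f(\xi,u)$. Let $\xi_C$ be the restriction of $\xi$ to the edges at $C$. Every edge of $\xi$ inside the window is lost. Hence $\xi_C$ has sum zero at every vertex of the window, and vanishes on the edges at window vertices outside $C$. By Lemma 15, the difference summed over $C$ is
$$\sum_vX_C^vU^v,$$
where $X^v_C$ is the sum of $\xi_C$ over the edges leaving the top of block $v$.

Suppose that $X_C^v=1$. Decomposing $\xi_C$ into cycles and paths gives a path in $C$ from the bottom of the window to its top. By planarity this path meets $Q$, which contradicts $C\ne C_0$. So the claim holds for every $C\neq C_0$. It then holds for $C_0$, since the totals over the window agree.

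**Step 4: Summation.** By Step 3, each cluster contains an even number of vertices at which the source of $w$ has changed. Pair these vertices and join each pair by a lost path in the window, using a fixed rule. Let $\zeta$ be the sum of these paths.

For given $(x,u)$, the map $w\mapsto w+\zeta$ is a bijection onto the summation flows with the new sources. It changes neither a reading nor the exit bit.

Applying Steps 2–4 in every window $k<j$ gives the required bijection. The system is thus $(pm,T)$-hard, and Lemma 11 completes the proof. ■

## 7. Conclusion

For rooted networks of bounded degree, the advantage of a decomposable parameterization survives lost observations exactly when clusters of lost variables have polynomial lifetime. On the tandem line this gives a critical loss rate of $1/2$. Each subsystem can still be tested at a constant rate above this threshold. What fails is the learner's ability to reconstruct the present state from the past.

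Several questions remain open. Our upper bound is polynomial in $N$, and we do not know whether the linear dependence obtained by DMS holds throughout the subcritical range. We have proved the lower bound with small alphabets only for the tandem line. On other networks, limiting the alphabets might raise the critical loss rate. Finally, the analysis uses the fact that the agent knows which reports were lost, and does not cover errors that go unmarked.

## References

X. Boyen and D. Koller. Tractable inference for complex stochastic processes. In *UAI*, 1998.

Y. Desmedt, J. Pieprzyk, R. Steinfeld, X. Sun, C. Tartary, H. Wang, and A. C.-C. Yao. Graph coloring applied to secure computation in non-abelian groups. *Journal of Cryptology*, 25, 2012.

K. Dyagilev, S. Mannor, and N. Shimkin. Reinforcement learning with polynomial learning rate in parameterized models. Manuscript, Technion.

E. Even-Dar, S. M. Kakade, and Y. Mansour. Reinforcement learning in POMDPs without resets. In *IJCAI*, 2005.

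G. Grimmett. *Percolation*. Springer, second edition, 1999.

Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. In *CRYPTO*, 2003.

C. Jin, S. M. Kakade, A. Krishnamurthy, and Q. Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. In *NeurIPS*, 2020.

S. M. Kakade. *On the Sample Complexity of Reinforcement Learning*. PhD thesis, University College London, 2003.

M. Kearns and D. Koller. Efficient reinforcement learning in factored MDPs. In *IJCAI*, 1999.

H. Kesten. The critical probability of bond percolation on the square lattice equals 1/2. *Communications in Mathematical Physics*, 74:41–59, 1980.

T. Lattimore, M. Hutter, and P. Sunehag. The sample-complexity of general reinforcement learning. In *ICML*, 2013.

Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? In *COLT*, 2022.

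Q. Liu, P. Netrapalli, C. Szepesvári, and C. Jin. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. In *STOC*, 2023.

P. Rebeschini and R. van Handel. Phase transitions in nonlinear filtering. *Electronic Journal of Probability*, 20, 2015.

B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry. Kalman filtering with intermittent observations. *IEEE Transactions on Automatic Control*, 49(9), 2004.

A. L. Strehl and M. L. Littman. An analysis of model-based interval estimation for Markov decision processes. *Journal of Computer and System Sciences*, 74(8), 2008.

## Appendix A: Proof of Lemma 15

Number the columns $i=1,\dots,m$ and the rows $k=1,\dots,m'$. Put
$$\psi(i,k)=\sum_{k'\le k}u_\leftarrow(i,k').$$
Adding the equations for $u$ over the first $k$ vertices of column $i<m$ gives
$$\psi(i,k)+\psi(i+1,k)=u_\uparrow(i,k).$$
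In particular, $\psi(i,m')=U$ for all $i$.

Let $R_k=\sum_ix_\uparrow(i,k)\psi(i,k)$ and $R_0=0$, so that $R_{m'}=XU$. With all edge values taken at the vertex $(i,k)$,
$$\begin{aligned}R_k+R_{k-1}&=\sum_ix_\uparrow u_\leftarrow+\sum_i(x_\uparrow+x_\downarrow)\,\psi(i,k-1)\\&=\sum_ix_\uparrow u_\leftarrow+\sum_{i<m}x_\rightarrow\big(\psi(i,k-1)+\psi(i+1,k-1)\big)\\&=\sum_i\big(x_\uparrow u_\leftarrow+x_\rightarrow u_\downarrow\big).\end{aligned}$$
The second line uses $x_\uparrow+x_\downarrow=x_\leftarrow+x_\rightarrow$ and the boundary condition on $x$. Summing over $k$ proves the lemma. ■

## Appendix B: Proof of Lemma 16

Call a dual edge open if it crosses an edge that is read. The open dual edges form bond percolation with parameter $1-\kappa<1/2$. Let $c_0$ be given by (P2). Choose $k_0$ so that $\sum_{k\ge k_0}e^{-c_0k}\le1/4$. Set $p=\kappa^{k_0}/4$, and choose $0<c_1<\min\{c_0,\,p\log2\}$. Then $T\le2^{pm}/20$ for large $m$, and $Ye^{-c_0m}\to0$.

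If a window has no lost crossing from left to right, an open dual path crosses it from bottom to top. This has probability at most $Ne^{-c_0m}$. The sum over $T$ windows tends to zero.

Now consider rows $0,\dots,Y$ of one strip. If the lower left corner is not joined to row $Y$, an open dual path enters this rectangle through its left side and leaves through its bottom or right side. A path that enters between rows $k$ and $k+1$ reaches distance at least $\min\{k,m\}$. For large $m$, such a path with $k\ge k_0$ therefore exists with probability at most
$$\frac14+Ye^{-c_0m}\le\frac12 .$$

Paths with $k<k_0$ are excluded if the lowest $k_0$ edges of the first column are lost, which has probability $\kappa^{k_0}$. Both exclusion events are increasing in the set of lost edges. By the Harris inequality, the strip belongs to $D$ with probability at least $\kappa^{k_0}/2=2p$.

Different strips use disjoint edges, so these events are independent. By Chebyshev's inequality, $|D|\ge pm$ with probability tending to one. ■
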